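# The worst case of greedy batch construction for nonmyopic active search

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch-ENS policy scores a batch by the number of targets expected if the rest of the budget were spent in one further step. Its authors maximize this score greedily, motivated by a conjecture that it is submodular under suitable assumptions. We test the conjecture under the assumption behind their guarantee for the pessimistic oracle: a negative observation never raises the probability of another point. We formalize this by the FKG lattice condition and call such priors monotone.

The conjecture fails for monotone priors. With budget $T$ and batch size $T^\delta\le b\le T^{1-\delta}$, for fixed $\delta>0$, the worst-case ratio of the best score to the greedy score is $\Theta(\sqrt{bT\log T})$. Throughout $60\ln^2T\le b\le T/2$, it is $\sqrt{bT}$ up to logarithmic factors. The upper bound holds for every batch, however chosen. The lower bound also applies to the number of targets found over the whole search.

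## 1 Introduction

In batch active search, the points of a finite set $\mathcal X$ have hidden labels $y_x\in\{0,1\}$ drawn from a known prior $P$. A policy queries $b$ points per round and tries to find as many positives as possible in $T$ queries. We assume that $b$ divides $T$ and that $2b\le T\le|\mathcal X|$.

Given observations $\mathcal D$, let $p_{\mathcal D}(x)=P(y_x=1\mid\mathcal D)$, and let $\mathrm{top}_h(\mathcal D)$ be the sum of the $h$ largest probabilities of unobserved points. The batch-ENS policy of Jiang et al. [8] assigns to a set $B$, with labels $Y_B$, the score

$$f(B\mid\mathcal D)=\sum_{x\in B}p_{\mathcal D}(x)+\mathbb E\big[\mathrm{top}_h(\mathcal D\cup(B,Y_B))\mid\mathcal D\big],\qquad h=T-b-|\mathcal D|.$$

We call $h$ the horizon. In the first round we write $f(B)$ and $r=T-b$. Adding a point to $B$ never lowers the score, since we can keep the old second-stage choice and drop the new point from it if necessary.

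Jiang et al. build the batch by repeatedly adding the point of largest marginal gain. They conjecture that $f$ is submodular under assumptions that they leave unspecified [8, 9], which would give the ratio $1-1/e$ [14]. They prove that ratio for a different objective, the probability of at least one positive, assuming that negative observations never raise other probabilities [8, Proposition 1]. We ask what this assumption gives for batch-ENS.

**Definition 1.** A prior is *monotone* if $P(y\vee y')P(y\wedge y')\ge P(y)P(y')$ for all labelings $y,y'$.

We use the following standard facts [2, 11].

- Monotone priors are closed under independent products, marginalization, conditioning on labels, and reweighting by $\exp(\sum_x c_xy_x)$.
- They are closed under appending a bit whose conditional probability is a nondecreasing function of one existing bit.
- Increasing functions are nonnegatively correlated (the FKG inequality). Hence, given any data, a further positive observation can only raise other probabilities, and a negative one can only lower them.

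For strictly positive priors, the last property is equivalent to Definition 1 [6].

**Results.** Let $L(b,T)$ be the supremum, over monotone priors, of the best first-round score divided by the greedy score. All scores are evaluated exactly. Theorems 1 and 2 show that, for fixed $\delta>0$,

$$L(b,T)=\Theta_\delta\big(\sqrt{bT\log T}\big)\qquad\text{when }T^\delta\le b\le T^{1-\delta}.$$

For all $60\ln^2T\le b\le T/2$, the two bounds differ by a factor $O(\log^2T)$.

The upper bound applies to an arbitrary batch. In the polynomial range, greedy construction therefore has the same worst-case guarantee, up to a constant, as choosing the batch blindly. Adding any fixed number of points at a time does not change this. The assumption itself does help: without it, the loss is $\Theta(T)$ for $b\ge T^\delta$ (Section 4.2).

**Related work.** Value of information is known to violate diminishing returns in general [3, 12]; see [1] for a recent example in feature acquisition. Garnett et al. [4] showed that longer lookahead can be arbitrarily better in active search. Golovin and Krause [5] and Jiang et al. [7] proved hardness of approximating optimal adaptive policies under unrestricted priors. The $\Omega(b/\log T)$ bound of [8] measures the cost of batching itself, whereas we compare batches and policies with the same batch size. We know of no earlier approximation bounds for the batch-ENS score under monotone priors.

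## 2 Proof of Theorem 1

The *$s$-greedy* construction repeatedly adds the best set of $s$ points, or fewer in its last step. The algorithm of [8] is the case $s=1$.

**Theorem 1.** *Fix $s\ge1$. For sufficiently large $T$ and $60\ln^2T\le b\le T/2$, there are a monotone prior on $O(T^3)$ points and a number $U>0$ such that:*

*(a) Under any tie-breaking, the first $s$-greedy batch has score at most $U$, and batch-ENS with $s$-greedy batches finds at most $U$ targets in expectation.*

*(b) Some batch has score at least $\Lambda U$, and batch-ENS with exact maximization finds at least $\Lambda U$ targets in expectation.*

*Here $\Lambda=\Omega_s\big(\sqrt{bT}/(\log T)^{1+s/2}\big)$. If $T^\delta\le b\le T^{1-\delta}$ for a fixed $\delta>0$, we can take $\Lambda=\Omega_{s,\delta}(\sqrt{bT\log T})$.*

*Proof.* In our instance, a batch of "keys" reveals which of many clumps is promising. A rare event hides this value from any $s$ observations, and the greedy construction is drawn to decoys instead. We describe the instance first and set its parameters afterwards.

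There are two disjoint sets of hidden *key bits*, $A$ and $A'$, of sizes $m$ and $n$. Let $S$ be the set of key bits equal to one. Under a reference law $\pi$, these bits are independent, with probability $1/m$ on $A$ and $q$ on $A'$.

Let $\mathcal W$ be a family of at most $d$ distinct $\ell$-subsets of $A'$. Each pair $(x,W)\in A\times\mathcal W$ has a hidden bit called a *switch*.

**Definition 2.** The set $S$ *unlocks* the switch $(x,W)$ if $\{x\}\cup W\subseteq S$.

Let $H$ be the set of switches that are on. We draw $(S,H)$ from

$$P_0(S,H)=\frac1Z\,\pi(S)\,\lambda^{|H|}\,\mathbf 1\{S\text{ unlocks every switch in }H\}.\tag{1}$$

The terms with $H=\emptyset$ show that $Z\ge1$. We then draw an independent hidden bit $g$, equal to one with probability $\eta$. If $g=1$, we overwrite all key bits and switches with ones.

There are four types of points. Given the hidden bits, the labels of the first three types are independent.

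- **Keys.** Each key bit has one point. It is positive with probability $\beta$ if the bit is one, and is negative otherwise.
- **Clump points.** Each switch has $T$ points. Each is positive with probability $\beta/2$ if the switch is on, and is negative otherwise.
- **Cover points.** There are $2T$ of these. Each is positive with probability $\beta$ if $g=1$, and with probability $\beta\xi$ if $g=0$.
- **Decoys.** There are $T$ pairs. The two points of a pair share a label, which is positive with probability $\beta\xi$, independently of everything else.

We call the first three types *main points*.

This prior is monotone. The support of (1) is closed under union and intersection, and its weights factor over coordinates, so $P_0$ is monotone. Introducing $g$ adds an atom at the all-ones configuration, and any pair involving that configuration satisfies Definition 1 with equality. The labels are then obtained by the closure operations listed in Section 1.

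**Parameter settings.** Let $m=\lfloor b/4\rfloor$, and let $\ell$ be the least positive integer with $20\ell^2T^{1/\ell}\le b$. For large $T$ we have $\ell\le\lceil\ln T\rceil$, and $\ell\le\lceil2/\delta\rceil$ if $b\ge T^\delta$. We also have $\ell^2m\le2T$: either $b<\sqrt T$, or $\ell\le3$ and $m\le T/8$.

Take $\kappa=1$ for the general bound, and $\kappa=\delta\ln T/(4\ell)$ for the polynomial range. Set

$$\alpha=\frac1{4\ell},\qquad\beta=1-\alpha,\qquad\xi=\frac{\ell^2}{10T},\qquad\eta=\frac\xi2,$$

$$d=\left\lceil\frac{26}{\ell\,\alpha^{s/2}}\sqrt{\frac{\kappa T}{m}}\right\rceil,\qquad\lambda=\frac\kappa d,\qquad q=d^{-1/\ell},\qquad n=\left\lceil\frac{4\ell^2}{q}\right\rceil.$$

For large $T$ we have $d\le T$, so $n\le5\ell^2T^{1/\ell}\le b/4$. It follows that

$$m+n\le b/2,\qquad4\ell^2\le nq\le4\ell^2+1,\qquad\min\{1/m,q\}\ge2\xi.\tag{2}$$

The quantity rounded up to define $d$ exceeds one, so

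$$\lambda=\Theta_s\big(\ell^{1-s/2}\sqrt{\kappa b/T}\big).\tag{3}$$

In both cases $\lambda\le1$. In the polynomial range, $\lambda\le T^{-\delta/3}$.

We choose $\mathcal W$ using the next lemma.

**Lemma 1.** *There is a family $\mathcal W$ for which $S\sim\pi$ unlocks some switch with probability at least $1/7$.*

*Proof.* Draw $d$ independent uniform $\ell$-subsets of $A'$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [10]. Thus $|S\cap A'|\ge4\ell^2$ with probability at least $1/2$. Given such an $S$, each drawn subset lies in $S$ with probability at least

$$\left(\frac{4\ell^2-\ell+1}{n}\right)^{\ell}\ge q^\ell\left(1-\frac1{4\ell}\right)^\ell\ge\frac3{4d}.$$

Some subset therefore lies in $S$ with probability at least $(1-e^{-3/4})/2>1/4$. Fix a family attaining this bound and delete repetitions. Independently, $S$ meets $A$ with probability at least $1-1/e$, and $(1-1/e)/4>1/7$. □

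**Lower bound the best batch.**

**Lemma 2.** *Some batch has score at least $T\lambda/300$. Batch-ENS with exact maximization finds at least this many targets in expectation.*

*Proof.* Query all keys and fill the batch with decoys. If the positive keys unlock a switch, spend the remaining $r\ge T/2$ queries on the clump of one such switch.

Condition on $g=0$, which has probability at least $1/2$. A set $S$ that unlocks nothing has $P_0$-probability $\pi(S)/Z\le\pi(S)$. Hence some switch is unlocked with probability at least $1/7$. Its $\ell+1$ keys are all positive with probability $\beta^{\ell+1}\ge1/2$.

Given $S$ and the key labels, the selected switch is on with probability $\lambda/(1+\lambda)\ge\lambda/2$. Each of its clump points is then positive with probability at least $3/8$. Multiplying these bounds gives the first claim.

For the second, the best score in a round with horizon $h$ is at least $\mathrm{top}_{b+h}(\mathcal D)$: put $b$ of these points in the batch and reserve the others. So the expected yield of a round, plus the expected best score of the next round, is at least the current best score. Summing over rounds proves the claim. □

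**Upper bound the greedy batches.**

**Lemma 3.** *The first $s$-greedy batch has score $O(\ell^2)$. Batch-ENS with $s$-greedy batches finds $O(\ell^2)$ targets in expectation.*

We prove this through three further lemmas. The first shows that the weights in (1) do not concentrate on configurations with many switches on.

**Lemma 4.** *Under $P_0$, each switch is on with probability at most $32\lambda/(md)\le\eta\alpha^s$. Under $P$, the expected number of positive keys is $O(\ell^2)$.*

*Proof.* Let $c(S)$ count the members of $\mathcal W$ contained in $S$. Then $S$ unlocks $|S\cap A|\,c(S)$ switches. Put $t=\exp(\lambda c(S))$, which depends only on $S\cap A'$. Summing (1) over $H$, and using $Z\ge1$ and $q^\ell=1/d$, gives

$$P_0\big((x,W)\in H\big)\le\frac\lambda{md}\,\mathbb E_\pi\big[t^{|S\cap A|}\mid\{x\}\cup W\subseteq S\big]\le\frac\lambda{md}\,\mathbb E_\pi\big[e^{2(t-1)}\mid W\subseteq S\big].$$

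The second step averages over $S\cap A$ and uses $t\,(1+(t-1)/m)^{m-1}\le e^{2(t-1)}$. There are two cases for the last integrand.

- If $\lambda c(S)\le1$, it is at most $e^{2(e-1)}<31.1$. This case always holds when $\kappa=1$.
- Otherwise we are in the polynomial range, where $\ell$ is bounded. Since $c(S)\le|S\cap A'|^\ell$, we have $|S\cap A'|>w:=T^{\delta/(3\ell)}$. Given $W\subseteq S$, this count is $\ell$ plus a binomial of bounded mean. The case therefore has probability at most $e^{-w}$ for large $T$. As $t\le e^\kappa$, it contributes at most $\exp(2T^{\delta/(4\ell)}-w)=o(1)$.

Thus the expectation is at most $32$. By the choice of $d$,

$$\frac{32\lambda}{md}=\frac{32\kappa}{md^2}\le\frac{32\,\ell^2\alpha^s}{676\,T}\le\eta\alpha^s.$$

In particular, $\mathbb E_{P_0}|H|\le32$. Given $H$, at most $(\ell+1)|H|$ key bits are forced to be one, and the others are independent with their reference probabilities. The expected number of positive keys is therefore at most $32(\ell+1)+1+nq+\eta b=O(\ell^2)$. □

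Let $\rho_{\mathcal D}$ be the common probability of the unobserved cover points. Its prior value is $\rho=\beta(\eta+(1-\eta)\xi)\le\frac32\beta\xi$. Call a decoy *fresh* if neither member of its pair has been observed.

**Lemma 5.** *Suppose $\mathcal D$ contains at most $s$ main points. Every unobserved key has probability at least $\rho_{\mathcal D}$. Every unobserved clump point and every fresh decoy has probability at most $\rho_{\mathcal D}$.*

*Proof.* Let $E$ be the event that the main points in $\mathcal D$ have their observed labels, and let $\gamma=P(g=1\mid E)$. Decoys say nothing about main points, so

$$\rho_{\mathcal D}=\beta\big(\gamma+(1-\gamma)\xi\big)\ge\beta\max\{\gamma,\xi\}.$$

This settles the claim for fresh decoys.

Given $g=0$ and all other hidden bits, a key bit is one with at least its reference probability, which exceeds $\xi$ by (2). Given $g=1$, it is one. This settles the claim for keys.

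Given $g=1$, the main labels are independent, and each takes either value with probability at least $\alpha$. Hence $P(E,g=1)\ge\eta\alpha^s$. By Lemma 4, every switch satisfies

$$P(\text{switch on},\,g=0\mid E)\le\frac{\eta\alpha^s}{P(E)}\le\gamma.$$

An unobserved clump point thus has probability at most $(\beta/2)(2\gamma)\le\rho_{\mathcal D}$. □

For a horizon $h$, define the gain of an unobserved point $z$ by

$$\Delta_{\mathcal D}(z)=p_{\mathcal D}(z)+\mathbb E\big[\mathrm{top}_h(\mathcal D\cup(z,y_z))\mid\mathcal D\big]-\mathrm{top}_h(\mathcal D).$$

It lies in $[0,T]$. The marginal gain of adding $z$ to a partial batch $B$ is the average of $\Delta_{\mathcal D\cup(B,Y_B)}(z)$ over $Y_B$, with $h$ held fixed.

**Lemma 6.** *Suppose $b\le h<T$, the data $\mathcal D$ contain at most $s-1$ main points, and fewer than $b/2$ unobserved decoys are known to be positive. Then a fresh decoy has gain at least $\beta\xi(2-\rho_{\mathcal D})$. Every other unobserved point has gain at most $\rho_{\mathcal D}$.*

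*Proof.* By (2), the known positives and the keys together number less than $h$. By Lemma 5, an optimal second-stage set consists of all unobserved points of these two kinds, filled up with at least one cover point.

Suppose $z$ is not a fresh decoy. Lemma 5 still applies after observing $z$, so one fixed set $R$ of $h$ points, excluding $z$, is optimal for both values of $y_z$. Therefore

$$\Delta_{\mathcal D}(z)=\sum_{x\in R\cup\{z\}}p_{\mathcal D}(x)-\mathrm{top}_h(\mathcal D)\le\mathrm{top}_{h+1}(\mathcal D)-\mathrm{top}_h(\mathcal D)=\rho_{\mathcal D}.$$

A fresh decoy lies outside the old second-stage set and contributes $\beta\xi$ directly. When it is positive, we can replace a cover point by its partner. This adds $\beta\xi(1-\rho_{\mathcal D})$. □

*Proof of Lemma 3.* The expected number of positive decoy pairs is at most $T\xi\le b/200$. By the Chernoff bound,

$$P(\text{at least }b/4\text{ pairs are positive})\le(e/50)^{b/4}\le2^{-b}.\tag{4}$$

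Consider a round other than the last. Suppose that only decoys have been queried so far, and that fewer than $b/4$ pairs have been found positive. We claim that every block added in this round consists of decoys from distinct, previously unused pairs.

Otherwise, take the first block that fails. It contains a point $z$ that is either a main point or a decoy whose partner has also been selected. Let $B'$ be the partial batch after this block is added, with $z$ removed. It contains at most $s-1$ main points.

By (4), Lemma 6 applies after revealing the labels of $B'$, except on an event of probability at most $2^{-b}$. That event depends only on decoys, and the cover probability averages to $\rho$. So the marginal gain of $z$ at $B'$ is at most

$$\tfrac32\beta\xi+T2^{-b},$$

while a decoy from an unused pair has marginal gain at least

$$(1-2^{-b})\,\beta\xi\,(2-\rho).$$

An unused pair exists because there are $T$ pairs. Since $\rho=o(1)$, $\beta\xi=\Omega(1/T)$ and $b\ge60\ln^2T$, the second quantity is strictly larger. Replacing $z$ would improve the block, a contradiction. This proves the claim.

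Now consider any set of at most $T$ points chosen using only decoy labels. Main points other than keys have prior probability at most $\rho$. By Lemma 4, the expected number of positives in the set is at most

$$2T\xi+O(\ell^2)+T\rho=O(\ell^2).$$

The first batch together with its second-stage choice is such a set, which bounds its score. Outside the event in (4), the policy queries only decoys before its last round, so its whole query set is also of this kind. The event in (4) adds at most $T2^{-b}$. □

By Lemmas 2 and 3 and equation (3), we may take $U=\Theta(\ell^2)$ and

$$\Lambda=\Omega(T\lambda/\ell^2)=\Omega_s\big(\sqrt{\kappa bT}/\ell^{1+s/2}\big).$$

The two choices of $\kappa$ give the two stated bounds. □

Large correlated clumps also appear in the constructions of [4, 7, 8], and the last two use a small set of points to encode where the targets lie. The family in Lemma 1 is a biased version of Talagrand's random DNF [15].

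## 3 Proof of Theorem 2

**Theorem 2.** *For every monotone prior with $r=T-b\ge2$, and every batch $B$ of size $b$,*

$$f(\emptyset)\le f(B)\le\big(5+6\sqrt{br\ln r}\big)f(\emptyset).$$

*In particular, every batch has score within a factor $O(\sqrt{bT\log T})$ of the best.*

A batch has $2^b$ outcomes, and each might single out a different candidate. Under a monotone prior, the all-positive outcome favors all these candidates at once. We will reweight the prior to penalize their being positive. If there were too many of them, this would make the all-positive outcome less likely than the FKG inequality permits.

*Proof.* The first inequality was noted in Section 1. Put $V=f(\emptyset)$, which we may assume is positive, and $\theta=V/r$. Let $R$ consist of the $r$ points of largest prior probability. Points outside $R$ have probability at most $\theta$. Since $b\le r$, the probabilities in $B$ sum to at most $V$. If $\mathcal X=B\cup R$, then $f(B)\le2V$, so assume otherwise.

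For $S\subseteq B$, let $E_S$ be the event that $S$ is exactly the set of positives in $B$. We omit events of probability zero. Let $\sigma(S)$ be a most probable point outside $B\cup R$ given $E_S$, and define

$$a(S)=P(E_S,\ y_{\sigma(S)}=1),\qquad v=\sum_{S\ne\emptyset}a(S)\le1.$$

The batch contributes at most $V$ to its score, and so do second-stage points in $R$. The other second-stage points contribute at most $r(a(\emptyset)+v)$, where $a(\emptyset)\le\theta$. Thus

$$f(B)\le3V+rv.\tag{5}$$

**Reweight the prior.** Define

$$N=\frac1{2\theta}\sum_{S\ne\emptyset}a(S)\,y_{\sigma(S)},\qquad Q(y)=\frac{P(y)\,e^{-N(y)}}{\mathbb E_P\,e^{-N}}.$$

Then $Q$ is monotone and $\mathbb E_PN\le v/2\le1/2$. By the FKG inequality, $Q(y_x=1)\le P(y_x=1)\le V$ for every $x$. Put

$$\tilde a(S)=\mathbb E_P\big[e^{-N}\mathbf 1\{E_S,\ y_{\sigma(S)}=1\}\big]\le a(S).$$

These events are disjoint and $e^{-N}\ge1-N$, so

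$$\sum_{S\ne\emptyset}\tilde a(S)\ge v-\mathbb E_PN\ge v/2.\tag{6}$$

**Split the batch into components.** Form a graph on the points $x\in B$ with $Q(y_x=1)\ge V/r^3$. Join $x$ and $x'$ when $Q(y_x=y_{x'}=1)\ge V/r^3$.

Call a nonempty $S$ *good* if it lies in one connected component, and *bad* otherwise. A bad set contains an omitted point or a nonadjacent pair. Since $\tilde a(S)\le Q(E_S)$, a union bound gives

$$\sum_{S\text{ bad}}\tilde a(S)\le b^2V/r^3\le V/r.\tag{7}$$

For a component $K$, let $F_K$ be the event that all its points are positive.

**Lemma 7.** *For every component $K$, we have $\mathbb E_Q[N\mid F_K]\le4|K|\ln r$.*

*Proof.* Order $K$ so that each point after the first has an earlier neighbor. Under $Q$, the first point is positive with probability at least $V/r^3$. Each later point is positive, given that its earlier neighbor is, with probability at least $(V/r^3)/V$. Conditioning on the other earlier points being positive can only raise this probability. Hence $Q(F_K)\ge Vr^{-3|K|}$.

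On the other hand, $P(F_K)\le V$. Applying Jensen's inequality to both factors below,

$$r^{3|K|}\ge\frac{P(F_K)}{Q(F_K)}=\mathbb E_P[e^{-N}]\;\mathbb E_Q[e^N\mid F_K]\ge\exp\big(\mathbb E_Q[N\mid F_K]-\tfrac12\big).$$

Take logarithms and use $\ln r\ge1/2$. □

**Upper bound the good outcomes.** Let $\emptyset\ne S\subseteq K$. Passing from $E_S$ to $F_K$ removes negative observations and adds positive ones. Since $Q$ is monotone,

$$Q(y_{\sigma(S)}=1\mid F_K)\ge Q(y_{\sigma(S)}=1\mid E_S)=\frac{\tilde a(S)}{\mathbb E_P[e^{-N}\mathbf 1_{E_S}]}\ge\frac{\tilde a(S)}{P(E_S)}.$$

Substituting into the definition of $N$ and using $a\ge\tilde a$, we obtain

$$\mathbb E_Q[N\mid F_K]\ge\frac1{2\theta}\sum_{\emptyset\ne S\subseteq K}\frac{\tilde a(S)^2}{P(E_S)}.$$

Summing over components and applying Lemma 7 gives

$$\sum_{S\text{ good}}\frac{\tilde a(S)^2}{P(E_S)}\le8\theta b\ln r.$$

Also $\sum_{S\ne\emptyset}P(E_S)\le V$. By the Cauchy–Schwarz inequality,

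$$\sum_{S\text{ good}}\tilde a(S)\le V\sqrt{8b\ln r/r}.\tag{8}$$

Equations (6)–(8) give $rv\le2V+V\sqrt{32\,br\ln r}$. Substituting into (5) completes the proof. □

Posteriors of monotone priors are monotone. The theorem therefore also holds in later rounds, with $r$ replaced by any horizon $h\ge\max\{b,2\}$.

## 4 More Results

### 4.1 Local search and sequential simulation

On the instance of Theorem 1, exchanging up to $s$ points cannot improve the first greedy batch. Take any batch with at most $s$ main points. Replace first its main points, and then any second members of pairs, by decoys from unused pairs. Each replacement raises the score, by the comparison in the proof of Lemma 3. By symmetry, the resulting batch has the greedy score.

The instance also defeats sequential simulation of ENS with the pessimistic oracle, the other method recommended in [8]. Before the last round, each simulated step maximizes $\Delta_{\mathcal D}$ with a horizon of at least $b$. Fictional negative labels create no known positives. Outside the event in (4), Lemma 6 therefore forces every such step to select a fresh decoy. This policy also finds $O(\ell^2)$ targets in expectation.

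### 4.2 Priors that are not monotone

**Proposition 1.** *Over all priors, for $60\ln^2T\le b\le T/2$, the worst-case ratio of the best score to the greedy score is $O(T)$ and $\Omega(T/\log^2T)$. It is $\Theta_\delta(T)$ if $b\ge T^\delta$.*

*Proof.* Let $V=f(\emptyset)$. Any batch yields at most $V$ directly. Its all-negative outcome contributes at most $V$ to the second stage, and its other outcomes have total probability at most $V$. Hence $f(B)\le(r+2)V$.

For the lower bound, use the instance of Section 2 with $s=1$ and $d=\lceil80T/m\rceil\le T$, defining $q$ and $n$ from this $d$. Replace (1) by drawing $S\sim\pi$ and turning on every unlocked switch. Equation (2) and Lemma 1 still hold. Each switch has probability $1/(md)\le\eta\alpha$, and the expected number of positive keys is still $O(\ell^2)$.

Only the claim about keys in Lemma 5 needs a new argument. Condition on $g=0$. A key bit is independent of any other key or cover label. A positive clump label either forces it to one or leaves its probability unchanged. A negative clump label has likelihood at least $1/2$ under every hidden configuration, so it lowers the probability by a factor of at most two. By (2), the probability remains at least $\xi$.

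The greedy score is therefore $O(\ell^2)$, while the proof of Lemma 2 now gives a batch of score $\Omega(T)$. □

For example, when $b=\Theta(\log^3T)$, monotonicity lowers the worst-case loss from $T^{1-o(1)}$ to $T^{1/2+o(1)}$.

### 4.3 Other efficient algorithms

Under the exponential time hypothesis (ETH), no efficient replacement for the greedy construction achieves a constant ratio.

**Proposition 2.** *Assuming ETH, there is a constant $c'$ such that no polynomial-time algorithm always finds a batch with score within a factor $T^{1/(\log\log T)^{c'}}$ of the best. This holds for monotone priors given explicitly by product weights and implication constraints.*

*Proof.* Manurangsi [13] proved that there is a constant $c$ with the following property, assuming ETH. Put $\Gamma=n^{1/(\log\log n)^c}$. Given an $n$-vertex graph and an integer $k$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\binom k2/\Gamma$ edges. We may assume $k>\sqrt\Gamma$, since for $2\le k\le\sqrt\Gamma$ graphs of the second kind have no edges.

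Use (1) with one key bit per vertex, of reference probability $q=n^{-3}$, and one switch per edge, unlocked by its endpoints. Set $\lambda=n^{-3}$, $b=k$ and $r=kn^7$. Each key bit is directly observable, and each switch has a clump of $T$ exact copies. There are no other points, and the prior is monotone.

Write $\theta=\lambda q^2$. Since $(1+\lambda)^{n^2}\le2$, the law of $S$ is within a factor two of $\pi$. Each switch has probability at most $2\theta$.

Suppose the batch is a $k$-clique. For each of its edges, with probability at least $\theta/8$, the endpoints are the only positives in the batch and the switch is on. Its score is thus at least $r\theta\binom k2/8$.

Now take any batch $B$, and let $M$ be the number of edges spanned by its vertices. We bound the probability that the most probable clump after observing $B$ is positive.

- Outcomes with a positive clump point in $B$ contribute at most $2k\theta$. In the remaining outcomes, the chosen clump is determined by the set $J$ of positive vertices in $B$.
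- Each $J$ that is empty, a single vertex or an edge contributes at most $2\theta$.
- Each nonadjacent pair contributes at most $2\lambda q^3$, because three vertices must be positive. These total at most $\theta$.
- Sets with $|J|\ge3$ contribute at most $2\lambda\binom k3q^3\le\theta$ in total.

All vertices together contribute at most $2nq\le2r\theta$ to the score, and clump points in $B$ contribute at most $2k\theta\le2r\theta$. Hence $f(B)\le2r\theta(M+4k)$.

If the graph has a $k$-clique, a batch within a factor $\Gamma^{1/3}$ of the best must therefore satisfy

$$M\ge\binom k2\frac1{16\,\Gamma^{1/3}}-4k>\binom k2\frac1\Gamma$$

for large $n$. Counting its edges distinguishes the two cases. Since $n\le T\le n^9$, we may take $c'=c+1$. □

### 4.4 Remaining questions

Our lower bound does not cover $b<60\ln^2T$, and logarithmic gaps remain outside the polynomial range. Theorem 2 bounds the loss in score; it does not bound the loss against the fully adaptive optimal batch policy. The best ratio for polynomial-time algorithms is still undetermined between Proposition 2 and Theorem 2. Finally, our counterexample does not address narrower models, such as the $k$-nearest-neighbor model used in the experiments of [8].
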